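# The Value of Timing in Networks with Reputational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents learn about each other through their links, a designer can choose both who is connected and when. We determine how much the second choice can be worth in the model of Zhang and van der Schaar. There, $N$ myopic agents have Gaussian qualities, reveal information in proportion to their number of links, and are ostracized permanently if their reputation falls to the linking cost. Those authors show by example that delaying an agent's entry into a given network can raise welfare. We construct populations in which admitting agents on $m$ preset dates beats *every* fixed network by a factor of order $\sqrt{\min\{m,\log N\}}$. We then prove that no population allows a larger order, even if the designer observes all signals and redraws the network on each of $m$ preset dates. A designer who rewires continuously gains a factor of at most $O(\sqrt{\log N})$. The upper bounds are uniform over all parameters of the model. They concern control of links, and do not cover subsidies or re-entry.

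## I. Introduction

A new relationship gives an agent a benefit, but it also puts the agent under observation. A bank with many counterparties is evaluated quickly, and a short run of losses can cost it all of them. A regulator can limit this risk by restricting who trades with whom. It can also open the market in stages, so that a weak bank builds a record with a few partners before it meets many.

Zhang and van der Schaar (2015) introduced a model in which both instruments can be studied. Most of their design results concern a constraint on links that is chosen once. In an extension, they show that postponing one agent's entry can raise welfare on a given line of three agents. This leaves open how much is lost by restricting attention to fixed networks. A well chosen fixed network might always capture a constant share of what timing offers. Alternatively, a designer who reacts to reputations might do polynomially better, by steering links toward the agents who turn out well.

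We show that neither is the case. The largest possible gain over the best fixed network, among all populations of $N$ agents, is as follows.

| Instrument | Largest welfare ratio |
|---|---|
| One network, with agents entering on $m$ preset dates | $\Theta(\sqrt{\min\{m,\log N\}})$ |
| Redesign on $m$ preset dates, using all past signals | $\Theta(\sqrt{\min\{m,\log N\}})$ |
| Redesign at every instant, using all past signals | $\Theta(\sqrt{\log N})$ |

Hence no rule for choosing a fixed network can guarantee a constant fraction of the welfare that delayed entry achieves. A single delayed cohort can already add 30 percent in a large population. Delayed entry also attains the largest order of gain open to any linking policy, although it uses no information about realized signals.

The gain comes from the timing of ostracism. A fragile agent with a constant number of links is still in the network at time $t$ with probability proportional to $t^{-1/2}$. An initial period of length $1/m$ therefore gives it a share of order $1/\sqrt m$ of its total benefit. Multiplying its number of links starts this process again at a larger scale. If the new partners have the right qualities, $m$ periods deliver $m/\sqrt m=\sqrt m$ times as much as any fixed network, up to a constant. The number of links can be multiplied only about $\log N$ times.

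The upper bound takes more work. Each agent both supplies and receives benefits, a partner's ostracism can help an agent by slowing the learning about it, and the designer can correlate its choices with every reputation. We bound what timing can do for one agent, and then reduce the network problem to that bound with only a constant loss.

## II. Literature Review

### A. Relation to the Reputational Learning Literature

The model, the description of ostracism by rescaled hitting times, and the idea of delaying entry are due to Zhang and van der Schaar (2015). Their Theorem 7 is the closest earlier result. It holds the network constraint fixed, and the accompanying discussion notes that a finite delay also beats excluding the late agent. Their Theorem 6 states that welfare rises when agents with sufficiently high reputations may add links. Neither result bounds the gain or compares it with the best fixed network. Both mechanisms are covered by our upper bound, and our example uses the core-periphery shape of their Theorem 4. Zhang and van der Schaar (2018) apply reputational learning to financial crises. We know of no earlier result on the worst-case value of timing in this model.

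Song and van der Schaar (2015) and van der Schaar and Zhang (2015) study network formation with incomplete information in discrete time. Their focus is on which networks emerge.

### B. Relation to the Network Design Literature

Belhaj, Bervoets and Deroïan (2016) show that efficient networks under local complementarities are nested split graphs. Sun, Zhao and Zhou (2024) extend this to a planner who adds one link per period. In their setting a capacity constraint forces construction to be gradual. Here all links are available at once, and the designer delays them in order to control learning.

### C. Relation to the Experimentation and Approximation Literatures

Gradually growing relationships arise for incentive reasons in Watson (1999). Moscarini and Smith (2001) study a single decision maker who varies the intensity of Brownian experimentation. Our ratios are in the spirit of the adaptivity gap of Dean, Goemans and Vondrák (2008).

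Several of our tools are borrowed. Giving each agent its own clock is standard for continuous-time bandits (Mandelbaum 1987). Relaxing a limit on the number of selected agents so that it holds only in expectation is the *ex ante* relaxation of mechanism design (see Alaei 2014). The partition in the proof of Proposition 3 is a discretizing sequence for a quasi-concave function (see Gogatishvili and Pick 2003). The random split of the agents is the usual argument for directed cuts. The qualities in our example form the standard sequence separating $\ell_2$ from weak $\ell_2$.

## III. Model

### A. Overview

There is a set $V$ of $N\ge2$ agents. Their qualities $q_i\sim\mathcal N(\mu_i,\sigma_i^2)$ are independent and unobserved. While $i$ and $j$ are linked, $j$ pays a flow cost $c$ and receives
$$db_{ij}=q_i\,dt+\tau_i^{-1/2}dZ_{ij},$$
and symmetrically for $i$. The $Z_{ij}$ are independent standard Brownian motions. A *population* is any choice of parameters with $\mu_i>c$ and $\sigma_i,\tau_i>0$.

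Benefits are publicly observed, and the *reputation* $\mu_i^t$ is the posterior mean of $q_i$. Agents are myopic, so they accept a link exactly when the partner's reputation exceeds $c$. An agent whose reputation reaches $c$ is ostracized for good. Until then we say that it is *in good standing*.

A *policy* specifies a graph $\Omega^t$ of permitted links. It may be any process that is progressively measurable with respect to the observed history and independent randomization. The network $G^t=(g^t_{ij})$ consists of the permitted links between agents in good standing. Write $k_i^t=\sum_jg_{ij}^t$. The *ex ante* welfare at discount rate $\rho>0$ is
$$W=\int_0^\infty e^{-\rho t}w(t)\,dt,\qquad w(t)=E\sum_jk_j^t(q_j-c)=E\sum_jk_j^t(\mu_j^t-c).$$
Changing the unit of time rescales the precisions and preserves welfare ratios, so we set $\rho=1$.

### B. Design Instruments

We compare the suprema of welfare over four classes of policies.

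- $W_{\rm fix}$: the constraint $\Omega^t=\Omega$ never changes. We call this a *fixed network*, although ostracism still removes links.
- $W_{\rm entry}(m)$: the designer chooses $\Omega$ and deterministic entry times $e_i$, and a link $ij\in\Omega$ is permitted from time $\max\{e_i,e_j\}$ on. The set $\{0,e_1,\dots,e_N\}$ has at most $m$ elements.
- $W_{\rm rev}(m)$: there are at most $m$ deterministic *review dates*, including time $0$. On each one the designer observes the history and chooses any constraint, which stays in force until the next.
- $W_{\rm all}$: every policy is allowed.

The first two classes are the base model and the entry extension of Zhang and van der Schaar (2015). Clearly
$$0<W_{\rm fix}\le W_{\rm entry}(m)\le W_{\rm rev}(m)\le W_{\rm all}.$$

### C. Reputation and Exposure

We describe agent $i$ by
$$a_i=\mu_i-c,\qquad z_i=\frac{a_i}{\sigma_i},\qquad \beta_i=\frac{a_i^2}{\sigma_i^4\tau_i}.$$
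Every positive triple arises from some $(\mu_i,\sigma_i,\tau_i)$. The agent's *exposure* is $s_i(t)=\int_0^tk_i^u\,du$.

Knight's theorem states that pairwise orthogonal continuous local martingales starting at zero are, on an enlarged space, independent Brownian motions evaluated at their quadratic variations (Revuz and Yor 1999, Chapter V, §1). Apply it, conditionally on the qualities, to the noise terms $\sum_j\int g_{ij}\,dZ_{ij}$. The total benefit produced by $i$ then equals $q_is+\tau_i^{-1/2}Z_i(s)$ at $s=s_i(t)$, where the $Z_i$ are Brownian motions independent of each other and of the qualities.

By Bayes' rule, the qualities are conditionally independent and normal given the history, with precisions $\sigma_i^{-2}+\tau_is_i(t)$. As a function of exposure $s$, the unstopped posterior mean is a Gaussian martingale with variance
$$\sigma_i^2-\frac1{\sigma_i^{-2}+\tau_is}=a_i^2v_i(s),\qquad v_i(s)=\frac1{z_i^2+\beta_i/s}.$$
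Consequently, under every policy,
$$\mu_i^t-c=X_i(s_i(t)).$$
The processes $X_i$ are independent, and $X_i(s)/a_i$ is a Brownian motion started at $1$, absorbed at $0$, and evaluated at $v_i(s)$. Let $T_i\in(0,\infty]$ be the exposure at which $X_i$ is absorbed. Ostracism and the law of iterated expectations give
$$s_i(t)\le T_i,\qquad E\,X_i(s_i(t))=a_i. \tag{1}$$

## IV. Welfare Computation

Let $F_i(s)=P(T_i>s)$. Let $\Psi(y)=2\Phi(y)-1$, where $\Phi$ is the standard normal distribution function. By concavity, for $y\ge0$,
$$0.68\min\{1,y\}\le\Psi(y)\le\min\{1,\sqrt{2/\pi}\,y\}. \tag{2}$$
We will approximate $F_i$ by
$$f_i(s)=\min\Big\{1,\max\big\{z_i,\sqrt{\beta_i/s}\big\}\Big\}.$$
We use throughout that $f_i(s)$ is nonincreasing and $\sqrt s\,f_i(s)$ is nondecreasing.

**Lemma 1.** *For every agent and every $s>0$:*

*(a) $F_i(s)=\Psi\big(\sqrt{z_i^2+\beta_i/s}\big)$, and $f_i(s)/2\le F_i(s)\le2f_i(s)$;*

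*(b) $E\min\{1,T_i/s\}\le4f_i(s)$;*

*(c) $EX_i(s)=a_i$, and $(EX_i(s)^5)^{1/5}\le2a_if_i(s)^{-4/5}$;*

*(d) $E[a_i/X_i(s);\,T_i>s]\le z_i^2+\beta_i/s$.*

*Proof.* See appendix. ∎

Under a fixed network or an entry schedule, the path of the network is a deterministic function of $(T_1,\dots,T_N)$. Call the path obtained by replacing $T_j$ with $\infty$ *run $j$*. Let $\hat k_j^t$ and $\hat s_j(t)$ be the degree and exposure of $j$ in that run. Both are independent of $X_j$. The next lemma is a flow version of Theorem 2 of Zhang and van der Schaar (2015).

**Lemma 2.** *Under a fixed network or an entry schedule, $j$ is in good standing at time $t$ if and only if $T_j>\hat s_j(t)$. In that case $k_j^t=\hat k_j^t$. Moreover,*
$$w(t)=\sum_ja_j\,E\hat k_j^t. \tag{3}$$

*Proof.* The true path agrees with run $j$ until the exposure of $j$ reaches $T_j$. This gives the first two claims. It also gives $k_j^tX_j(s_j(t))=\hat k_j^tX_j(\hat s_j(t))$, since both sides vanish afterwards. Taking expectations and using independence proves (3). ∎

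For a fixed network $\Omega$, degrees can only fall, so its flow $w_\Omega(t)$ is nonincreasing by (3). Writing $\bar w=\max_\Omega w_\Omega(1)$, we obtain
$$W_{\rm fix}\ge(1-e^{-1})\,\bar w. \tag{4}$$

## V. Gains from Delayed Entry

Fix $K<N$ and $\beta,\varepsilon>0$. Our population has $K$ *core* agents and $N-K$ *periphery* agents, with parameters
$$(a_j,z_j,\beta_j)=\big(\sqrt j-\sqrt{j-1},\ 1/\varepsilon,\ 1\big)\quad(j\le K),\qquad (a_i,z_i,\beta_i)=(\varepsilon,\varepsilon,\beta)\quad(i>K).$$
For small $\varepsilon$, core agents are almost never ostracized and periphery agents supply almost nothing. The best $n$ core agents together supply a flow of $\sqrt n$.

Let $d(t)$ be a nondecreasing, right-continuous step function with values in $\{1,\dots,K\}$, final value $K$, and at most $m-1$ jumps. It will be the number of core agents admitted by time $t$. Put $\bar s(t)=\int_0^td(u)\,du$.

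**Proposition 1.** *For this population,*
$$\liminf_{\varepsilon\to0}\frac{W_{\rm entry}(m)}{W_{\rm fix}}\ \ge\ \frac{\int_0^\infty e^{-t}\sqrt{d(t)}\;\Psi\big(\sqrt{\beta/\bar s(t)}\big)\,dt}{\sqrt{2\beta}+K^{3/2}/(N-K)}. \tag{5}$$

*Proof.* Permit every link that has a core endpoint. Admit the periphery at time $0$, and admit core agent $j$ when $d(t)$ first reaches or exceeds $j$. In every run a periphery agent $i$ has exposure at most $\bar s(t)$. It is therefore in good standing with probability at least $F_i(\bar s(t))\ge\Psi(\sqrt{\beta/\bar s(t)})$. By (3), welfare is at least $N-K$ times the numerator of (5).

Now take any fixed network and apply (3). Benefits supplied by the periphery total at most $N^2\varepsilon$. Benefits supplied by the core to the core total at most $K^{3/2}$.

It remains to consider a periphery agent $i$ with $n\ge1$ core neighbors. Their values $a_j$ sum to at most $\sqrt n$. The probability that some core agent has finite $T_j$ is at most $K(1-\Psi(1/\varepsilon))=o(1)$. Outside that event, $i$ can be in good standing at time $t$ only if $T_i>nt$. By (2), its benefit from the core is at most
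$$\sqrt n\int_0^\infty e^{-t}\sqrt{\frac2\pi}\Big(\varepsilon+\sqrt{\frac\beta{nt}}\Big)dt+o(1)=\sqrt{2\beta}+o(1).$$
Thus $W_{\rm fix}\le(N-K)\sqrt{2\beta}+K^{3/2}+o(1)$. ∎

The bound $\sqrt{2\beta}$ does not depend on $n$. In a fixed network, the extra flow from more partners is offset by earlier ostracism. An entry schedule can use several values of $n$ in turn.

**Theorem 1.**

*1. If $N\ge16^m$, some population of $N$ agents has $W_{\rm entry}(m)\ge\frac14\sqrt m\;W_{\rm fix}$.*

*2. For all sufficiently large $N$, some population of $N$ agents has $W_{\rm entry}(2)\ge1.3\,W_{\rm fix}$.*

*Proof.* For part 1, take $K=4^{m-1}$ and $\beta=1/m$. Let $d(t)=4^l$ on $[l/m,(l+1)/m)$ for $0\le l<m$, and let $d(t)=K$ afterwards. On the $l$-th interval, $\bar s(t)\le\frac4{3m}4^l$. By (2), the numerator of (5) is at least
$$0.68\sqrt{3/4}\,(1-e^{-1})>0.372.$$
Since $N-K\ge15K^2$ and $K\ge m$, the denominator is at most $(\sqrt2+\frac1{15})/\sqrt m<1.481/\sqrt m$. The quotient strictly exceeds $\sqrt m/4$, so a small $\varepsilon$ suffices.

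For part 2, let $d(t)=1$ before time $1/\pi$ and $d(t)=K$ afterwards. Let $N\to\infty$ and then $\beta\to0$. By monotone convergence, the right side of (5) tends to $\int_0^\infty e^{-t}\sqrt{d(t)/(\pi\bar s(t))}\,dt$. As $K\to\infty$, this increases to
$$\int_0^{1/\pi}\frac{e^{-t}}{\sqrt{\pi t}}\,dt+\int_{1/\pi}^\infty\frac{e^{-t}}{\sqrt{\pi(t-1/\pi)}}\,dt=\operatorname{erf}(\pi^{-1/2})+e^{-1/\pi}>1.302.$$
Choose $K$, $\beta$, $N$ and $\varepsilon$ in that order. ∎

In financial terms, the regulator first lets the small banks trade only with the strongest institution. Those that survive have typically built enough reputation to withstand more scrutiny, and they are then offered a larger group of weaker counterparties. The regulator does not need to identify the survivors, because ostracism has already selected them.

## VI. Limits of Dynamic Design

We now show that no population and no policy can improve on the order of growth in Theorem 1. We work on the time interval $[0,1]$ and restore discounting at the end. The letter $C$ denotes absolute constants, which may change from line to line.

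### A. Timing for a Single Agent

An agent that keeps $k$ links lasts until time $1$ with probability about $f_i(k)$. We therefore weight time spent at degree $k$ by $1/f_i(k)$, and define
$$\Gamma_i=E\int_{\{t\le1:\ k_i^t\ge1\}}\frac{dt}{f_i(k_i^t)}.$$

**Proposition 2.** *Under every policy, $\Gamma_i\le7+\sqrt{2\ln N}$. Under a policy with at most $m$ review dates, also $\Gamma_i\le2+12\sqrt m$.*

*Proof.* Drop the index $i$. Put $s^*=\beta/z^2=1/(\sigma^2\tau)$ and $M_t=X(s(t))/a$, so that $EM_t=1$ by (1). Times with $s(t)>s^*$ occur only if $T>s^*$, which has probability at most $2\min\{1,z\}$. Since $f\ge\min\{1,z\}$, these times contribute at most $2$ to $\Gamma$.

*General policies.* At the remaining times we use $1/f(k)\le1+\sqrt{k/\beta}$. The first term contributes at most $1$.

For $s\le s^*$ we have $F(s)\le2\sqrt{\beta/s}$. Since $\sqrt k\le k$, the contribution of the second term while $s(t)\le\min\{1,s^*\}$ is at most
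$$\beta^{-1/2}E\min\{T,1,s^*\}\le\int_0^12s^{-1/2}ds=4.$$

Let $\mathcal T$ be the set of $t\le1$ with $k^t\ge1$ and $1<s(t)\le s^*$. On this set $M_t>0$ and $s(t)\le N$. For $s\le s^*$, the bound in Lemma 1(d) is at most $2\beta/s$. The Cauchy–Schwarz inequality and the substitution $ds=k^tdt$ give
$$E\int_{\mathcal T}\sqrt{\frac{k^t}\beta}\,dt\le\Big(E\int_0^1M_t\,dt\Big)^{1/2}\Big(E\int_{\mathcal T}\frac{k^t\,dt}{\beta M_t}\Big)^{1/2}\le\Big(\int_1^N\frac{2\,ds}s\Big)^{1/2}.$$
Adding the four contributions proves the first bound.

*Review dates.* The dates divide $[0,1]$ into at most $m$ periods. Consider one that starts at $t_0$ and has length $\delta$. Condition on the history at $t_0$ and on the constraint chosen then. We need only consider the case in which the agent is in good standing and $s(t_0)\le s^*$.

During the period, the agents in good standing form a fixed network whose priors are the current posteriors. The agent's new parameters satisfy
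$$z'=M_{t_0}z\sqrt{1+s(t_0)/s^*},\qquad\sqrt{\beta'}=M_{t_0}\sqrt\beta\,\big(1+s(t_0)/s^*\big).$$
Marking the corresponding functions with primes, we have $f'\le(1+2M_{t_0})f$.

Apply Lemma 2 to this fixed network. In the agent's own run its degree is nonincreasing. If the degree is $\hat k\ge1$ after a further time $u\le1$, the added exposure is therefore at least $u\hat k$. Given that run, the agent is in good standing with probability at most
$$F'(u\hat k)\le2u^{-1/2}f'(\hat k)\le2u^{-1/2}(1+2M_{t_0})f(\hat k).$$
So the period contributes at most $4\sqrt\delta\,E(1+2M_{t_0})=12\sqrt\delta$. The lengths sum to $1$, so their square roots sum to at most $\sqrt m$. ∎

### B. A Benchmark that Fixed Networks Attain

A *split* is a partition of $V$ into nonempty sets $R$ of *receivers* and $S$ of *suppliers*. Write $a(J)=\sum_{j\in J}a_j$. For a split and a positive integer $D$, define
$$H(D)=\sum_{i\in R}f_i(D),\qquad B(D)=\max\Big\{a(J):\ J\subseteq S,\ \sum_{j\in J}f_j\big(1+H(D)\big)\le D\Big\}.$$
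Roughly, $H(D)$ receivers can withstand an exposure of $D$. If they all link to a set $J$ of suppliers, they also reveal those suppliers' qualities. The constraint in $B(D)$ says that at most about $D$ suppliers survive this. Finally, let
$$U_i=\max_{D\ge1}f_i(D)B(D),\qquad U=\sum_{i\in R}U_i.$$
The maximum is attained at some $D\le N$, because $B(D)=a(S)$ for $D\ge N$.

The benchmark $U$ is optimistic. Each receiver picks its own $D$, yet counts on all the other receivers to help screen its suppliers. The next result shows that this overstates what a fixed network can do by at most a constant factor.

**Proposition 3.** *For every split, $U\le2560\,\bar w$.*

*Proof.* See appendix. ∎

### C. The Value of Timing

The same benchmark bounds every policy, once the individual gains from timing are accounted for.

**Proposition 4.** *For every policy there is a split such that*
$$\int_0^1w(t)\,dt\le C\big(1+\max_i\Gamma_i\big)\,U.$$

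*Proof.* See appendix. ∎

Thus favoring suppliers with high realized reputations, or concentrating receivers on a few suppliers to screen them faster, adds at most a constant factor beyond what $\Gamma_i$ measures.

**Theorem 2.** *There is an absolute constant $C$ such that, for every population of $N\ge2$ agents, every discount rate and every $m\ge1$,*
$$W_{\rm rev}(m)\le C\sqrt{\min\{m,\ln N\}}\;W_{\rm fix},\qquad W_{\rm all}\le C\sqrt{\ln N}\;W_{\rm fix}.$$

*Proof.* Let $\gamma$ be the square root in the claim being proved, and fix a policy in the corresponding class. Propositions 2–4 give $\int_0^1w\le C\gamma\bar w$.

For $t\ge1$, apply the same inequality with time measured in units of $t$. This changes the precisions but preserves the class of the policy. It yields
$$\int_0^tw(u)\,du\le C\gamma\,t\max_\Omega w_\Omega(t)\le C\gamma\,t\,\bar w.$$
For $t\le1$ the integral is at most $C\gamma\bar w$, since $w\ge0$. Hence
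$$W=\int_0^\infty e^{-t}\int_0^tw(u)\,du\,dt\le C\gamma\bar w\int_0^\infty e^{-t}\max\{1,t\}\,dt.$$
Inequality (4) completes the proof. ∎

**Corollary 1.** *Uniformly in $N\ge2$ and $m\ge1$, the suprema of $W_{\rm entry}(m)/W_{\rm fix}$ and of $W_{\rm rev}(m)/W_{\rm fix}$ over populations of $N$ agents are $\Theta(\sqrt{\min\{m,\log N\}})$. The supremum of $W_{\rm all}/W_{\rm fix}$ is $\Theta(\sqrt{\log N})$.*

*Proof.* The upper bounds are Theorem 2. For $N\ge16$, apply Theorem 1 with $\min\{m,\lfloor\log_{16}N\rfloor\}$ dates, or with $\lfloor\log_{16}N\rfloor$ dates for the last claim. For $N<16$, use that each ratio is at least $1$. ∎

## VII. Conclusion

With Gaussian learning, myopic agents and permanent ostracism, control over timing can be worth an unbounded multiple of the welfare of the best fixed network. The largest multiple has order $\sqrt{\log N}$. A schedule with logarithmically many entry dates attains this order, and no policy with $o(\log N)$ preset review dates does.

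These are worst-case statements. The populations in Theorem 1 have many very fragile agents, and we have not optimized the constants. We have also not shown that entry schedules come within a constant factor of the best policy in *each* population, which is a natural next question. Subsidies and re-entry change the rule by which agents are ostracized, so their value requires a separate analysis.

## Appendix

### Proof of Lemma 1

Drop the index $i$, and put $v=v(s)$ and $y=v^{-1/2}$.

(a) The reflection principle gives $F(s)=\Psi(y)$. The number $y$ lies between $\max\{z,\sqrt{\beta/s}\}$ and $\sqrt2$ times that maximum. Now use (2).

(b) We have $E\min\{1,T/s\}=\int_0^1F(us)\,du\le2f(s)\int_0^1u^{-1/2}du=4f(s)$.

(c) Let $m_p(v)$ be the $p$-th moment of Brownian motion started at $1$ and absorbed at $0$. Then $m_1=1$, and Itô's formula gives $m_3'=3m_1$ and $m_5'=10m_3$. Hence $m_5=1+10v+15v^2$. Both $1$ and $v$ are at most $f(s)^{-2}$, so $m_5\le26f(s)^{-4}\le2^5f(s)^{-4}$.

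(d) Let $\phi$ be the standard normal density. By the reflection principle, the expectation equals
$$y\int_0^\infty\frac{\phi(u-y)-\phi(u+y)}u\,du=ye^{-y^2/2}\int_0^\infty2\phi(u)\frac{\sinh(uy)}u\,du.$$
We have $\sinh(uy)/u\le y\cosh(uy)$ and $\int_0^\infty2\phi(u)\cosh(uy)\,du=e^{y^2/2}$. The expectation is therefore at most $y^2$. ∎

### Proof of Proposition 3

Call a collection of pairs $(R_k,D_k)$ a *grouping* if the sets $R_k\subseteq R$ are disjoint, the $D_k$ are positive integers, and
$$\sum_{i\in R_k}f_i(D_k)\ge H(D_k)/2\quad\text{for every }k. \tag{6}$$
Its *value* is $\sum_kH(D_k)B(D_k)$. We show that some grouping has value at least $U/20$, and that every grouping has value at most $128\bar w$.

**Step 1: Finding a grouping.** The function $H$ is nonincreasing, and $\hat H(D)=\sqrt D\,H(D)$ is nondecreasing. Set $b_0=0$ and $b_1=1$. For $k\ge1$, let $b_{k+1}$ be the least integer $b\in(b_k,N]$ with
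$$H(b)\le H(b_k)/4\quad\text{and}\quad\hat H(b)\ge4\hat H(b_k).$$
Stop at $b_L$ when there is no such integer. The points $b_1,\dots,b_L$ are the left endpoints of intervals $I_1,\dots,I_L$ that partition $\{1,\dots,N\}$. Let $D_k$ maximize $H(D)B(D)$ on $I_k$.

Put $\pi_D(i)=f_i(D)/H(D)$, which is a probability distribution on $R$. Let $b$ be the largest element of $I_k$. By construction, at least one of the following holds.

- $H(b)>H(b_k)/4$. Then $\pi_D(i)\le f_i(b_k)/H(b)\le4\pi_{b_k}(i)$ for all $D\in I_k$.
- $\hat H(b)<4\hat H(b_k)$. Then $\pi_D(i)\le\sqrt b\,f_i(b)/\hat H(b_k)\le4\pi_b(i)$ for all $D\in I_k$.

In either case $\sum_i\max_{D\in I_k}\pi_D(i)\le4$. Therefore
$$U=\sum_{i\in R}\max_{D\le N}\pi_D(i)H(D)B(D)\le4\sum_{k=1}^LH(D_k)B(D_k). \tag{7}$$

For $k\le L-2$, define $R_k=\{i\in R:\ b_{k-1}<\beta_i<b_{k+2}\}$. To verify (6), divide the receivers outside $R_k$ into two kinds.

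Those with $f_i(D_k)=f_i(b_{k+2})$ contribute at most $H(b_{k+2})\le H(b_{k+1})/4\le H(D_k)/4$ to $H(D_k)$.

For any other $i\notin R_k$, the two values differ. This forces $\beta_i<b_{k+2}$, since otherwise both equal $1$. It also forces $z_i<\sqrt{\beta_i/D_k}$, since otherwise both equal $\min\{1,z_i\}$. Hence $\beta_i\le b_{k-1}$, so $k\ge2$ and $f_i(s)=\sqrt{\beta_i/s}$ on $[b_{k-1},D_k]$. These receivers contribute at most
$$\frac{\hat H(b_{k-1})}{\sqrt{D_k}}\le\frac{\hat H(b_k)}{4\sqrt{D_k}}\le\frac{H(D_k)}4.$$
This proves (6).

The pairs with $k\le L-2$ in a given residue class modulo $3$ have disjoint sets $R_k$, so they form a grouping. Each of the at most two remaining indices gives a grouping with the single pair $(R,D_k)$. By (7), one of these at most five groupings has value at least $U/20$.

**Step 2: Building a network.** Given a grouping, let $J_k$ attain $B(D_k)$. Let $\Omega$ consist of all links between $R_k$ and $J_k$, for each $k$. The sets $J_k$ may overlap.

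Fix $k$, $i\in R_k$ and $j\in J_k$, and write $D=D_k$ and $H=H(D_k)$. We claim that
$$P(i\text{ is in good standing at time }1\text{ in run }j)\ge f_i(D)/64. \tag{8}$$

Consider the path with both $T_i$ and $T_j$ replaced by $\infty$, and let $u(t)$ be the exposure of $i$ on it. All members of $R_k$ have the same neighbors, so each has exposure $u(t)$ while in good standing. Define
$$\eta=1+\#\{i'\in R_k\setminus\{i\}:T_{i'}>256D\},\qquad\xi=1+\sum_{j'\in J_k\setminus\{j\}}\min\{1,T_{j'}/\eta\}.$$

Let $t_1$ be the last time in $[0,1]$ at which $u\le256D$. Up to time $t_1$, at least $\eta$ members of $R_k$ are in good standing. Each $j'\in J_k$ then has at least $\eta$ links while it is in good standing, so it remains so for at most $T_{j'}/\eta$ of this period. Hence $u(t_1)\le\xi$. By continuity of $u$, the event $\xi<256D$ implies $t_1=1$ and $u(1)<256D$.

To estimate $\xi$, put $\lambda=E\eta-1$. By Lemma 1(a), $F_{i'}(256D)\ge f_{i'}(D)/32$, so (6) gives $1+\lambda\ge H/64$. Since $\eta-1$ is a sum of independent indicators,
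$$E\frac1\eta=\int_0^1Ey^{\eta-1}\,dy\le\int_0^1e^{-\lambda(1-y)}\,dy\le\frac2{1+\lambda}\le\frac{128}H.$$
The variable $\eta$ is independent of the suppliers' $T_{j'}$. Lemma 1(b) and the constraint on $J_k$ give
$$E[\xi\mid\eta]\le1+4\sum_{j'\in J_k}f_{j'}(\eta)\le1+4D\sqrt{1+(1+H)/\eta}.$$
By Jensen's inequality, $E\xi\le1+4\sqrt{130}\,D\le47D$. By Markov's inequality, $u(1)<256D$ with probability at least $1/2$.

As in Lemma 2, $i$ is in good standing at time $1$ in run $j$ exactly when $T_i>u(1)$, and $T_i$ is independent of $u(1)$. The probability in (8) is thus at least $F_i(256D)/2\ge f_i(D)/64$, as claimed.

Finally, (3), (8) and (6) give
$$w_\Omega(1)\ge\sum_ka(J_k)\sum_{i\in R_k}\frac{f_i(D_k)}{64}\ge\frac1{128}\sum_kH(D_k)B(D_k).\qquad∎$$

### Proof of Proposition 4

Throughout, $x$ ranges over the powers $2^b$ with $b\in\mathbb Z$. Define
$$Y_{j,x}=\frac1{2x}\int_{2x}^{4x}X_j(s)\,ds.$$
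For each $x$ these variables are independent across $j$. By Lemma 1(c) and Minkowski's inequality,
$$EY_{j,x}=a_j,\qquad(EY_{j,x}^5)^{1/5}\le4a_jf_j(x)^{-4/5}. \tag{9}$$

**Step 1: Choosing the split.** Changing variables from time to exposure,
$$\int_0^1w(t)\,dt=E\sum_j\int_0^{s_j(1)}X_j(s)\,ds\le E\sum_x\sum_j2x\,Y_{j,x}\mathbf 1\{s_j(1)\ge2x\}.$$
Assign each agent to $R$ or $S$ by a fair coin, independently of everything else. Put
$$s_j^R=\sum_{i\in R}\int_0^1g_{ij}^t\,dt,\qquad S_x=\{j\in S:s_j^R\ge x\},\qquad n_x=|S_x|.$$
Given the whole path, symmetry shows that the event $\{j\in S,\ s_j^R\ge s_j(1)/2\}$ has probability at least $1/4$. So some deterministic split satisfies
$$\int_0^1w(t)\,dt\le8\,E\sum_xx\sum_{j\in S_x}Y_{j,x}. \tag{10}$$
We may take both sides of the split to be nonempty, since otherwise the right side of (10) is zero. Fix this split.

If $n_x\ge n\ge1$, any $n$ members of $S_x$ have total link time at least $nx$ with receivers. Receiver $i$ accounts for at most $\min\{n,T_i\}$ of it. Hence
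$$n_x\ge n\quad\Longrightarrow\quad\Lambda(n):=\sum_{i\in R}\min\{1,T_i/n\}\ge x. \tag{11}$$
The variable $\Lambda(n)$ is a sum of independent variables in $[0,1]$, and $E\Lambda(n)\le4H(n)$ by Lemma 1(b).

**Step 2: The value of a set of suppliers.** For positive integers $n$, define
$$\varphi(n)=\min_{i\in R}U_i/f_i(n).$$
Then $\varphi(n)$ is nondecreasing, $\varphi(n)/\sqrt n$ is nonincreasing, and
$$B(n)\le\varphi(n),\qquad H(n)\varphi(n)\le U. \tag{12}$$
We claim that for $J\subseteq S$ and $\lambda\ge1$,
$$\sum_{j\in J}f_j\big(1+H(n)\big)\le\lambda n\quad\Longrightarrow\quad a(J)\le\sqrt2\,\lambda^{2/3}\varphi(n). \tag{13}$$
Indeed, let $\ell=\lceil\lambda^{4/3}\rceil$. Since $1+H(\ell n)\ge(1+H(n))/\sqrt\ell$,
$$\sum_{j\in J}f_j\big(1+H(\ell n)\big)\le\ell^{1/4}\lambda n\le\ell n.$$
Therefore $a(J)\le B(\ell n)\le\varphi(\ell n)\le\sqrt\ell\,\varphi(n)$, which gives (13).

**Step 3: Selecting the best suppliers.** Let $\hat\nu_x(\theta)=\#\{j\in S:Y_{j,x}>\theta\}$ and $\nu_x(\theta)=E\hat\nu_x(\theta)$. Define
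$$A_x(n)=\int_0^\infty\min\{n,\nu_x(\theta)\}\,d\theta,\qquad\kappa_x(n)=\max\Big\{1,\frac x{1+H(n)}\Big\}.$$
We claim that for every positive integer $n$,
$$A_x(n)\le C\,\kappa_x(n)^{1/3}\varphi(n). \tag{14}$$

Let $\theta_0$ be the least $\theta\ge0$ with $\nu_x(\theta)\le n$. Put $\chi_j=\mathbf 1\{Y_{j,x}>\theta_0\}+\alpha\mathbf 1\{Y_{j,x}=\theta_0\}$ and $p_j=E\chi_j$. If $\theta_0=0$, take $\alpha=0$. Otherwise choose $\alpha\in[0,1]$ so that $\sum_{j\in S}p_j=n$. In both cases $\sum_{j\in S}p_j\le n$, and
$$A_x(n)=n\theta_0+\sum_{j\in S}E(Y_{j,x}-\theta_0)^+=\sum_{j\in S}E[Y_{j,x}\chi_j].$$
By (9) and Hölder's inequality, the $j$-th term of the last sum is at most $4a_j\min\{1,p_j/f_j(x)\}^{4/5}$. Setting $J_l=\{j\in S:p_j\ge2^{-l}f_j(x)\}$, we obtain
$$A_x(n)\le4\sum_{l\ge1}2^{-4(l-1)/5}a(J_l).$$
Now $\sum_{j\in J_l}f_j(x)\le2^ln$, and $f_j(1+H(n))\le\kappa_x(n)^{1/2}f_j(x)$. Applying (13) with $\lambda=2^l\kappa_x(n)^{1/2}$ gives
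$$a(J_l)\le\sqrt2\,2^{2l/3}\kappa_x(n)^{1/3}\varphi(n).$$
The series converges because $4/5>2/3$. This proves (14).

The set $S_x$ is correlated with the $Y_{j,x}$, so we apply (14) path by path. Let $\Delta_x=\int_0^\infty(\hat\nu_x(\theta)-2\nu_x(\theta))^+d\theta$. Whenever $n_x\ge1$,
$$\sum_{j\in S_x}Y_{j,x}\le\int_0^\infty\min\{n_x,\hat\nu_x(\theta)\}\,d\theta\le2A_x(n_x)+\Delta_x.$$
Combining this with (10) and (14) yields
$$\int_0^1w(t)\,dt\le C\,(E\Sigma_1+E\Sigma_2+E\Sigma_3), \tag{15}$$
where, with all sums restricted to those $x$ for which $n_x\ge1$,
$$\Sigma_1=\sum_xx\Delta_x,\qquad\Sigma_2=\sum_{x:\,\kappa_x(n_x)>256}x\,\kappa_x(n_x)^{1/3}\varphi(n_x),\qquad\Sigma_3=\sum_xx\,\varphi(n_x).$$

**Step 4: Unusually good suppliers.** The count $\hat\nu=\hat\nu_x(\theta)$ has variance at most its mean $\nu$. For $\nu>0$ we have $(\hat\nu-2\nu)^+\le(\hat\nu-\nu)^2/(4\nu)$, and always $(\hat\nu-2\nu)^+\le\hat\nu$. So $E(\hat\nu-2\nu)^+\le\min\{1,\nu\}$, and $E\Delta_x\le A_x(1)$.

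By (11), $n_x\ge1$ implies $\Lambda(1)\ge x$. The variable $\Lambda(1)$ depends only on the receivers' processes $X_i$, so it is independent of $\Delta_x$. Using (14) and summing geometric series,
$$E\Sigma_1\le C\varphi(1)\,E\sum_{x\le\Lambda(1)}x\Big(1+\frac x{1+H(1)}\Big)\le C\varphi(1)\Big(E\Lambda(1)+\frac{E[\Lambda(1)^2]}{1+H(1)}\Big).$$
Since $E[\Lambda(1)^2]\le4H(1)+16H(1)^2$, inequality (12) gives $E\Sigma_1\le C\varphi(1)H(1)\le CU$.

**Step 5: Unusually many surviving receivers.** Every term of $\Sigma_2$ has $x>256$ and
$$2^l<x/H(n_x)\le2^{l+1}\quad\text{for some integer }l\ge8.$$
By (12), such a term is at most $(x/H(n_x))^{4/3}U\le4^{l+1}U$.

Fix $x$ and $l$, and let $n$ be the least integer in $\{1,\dots,N\}$ with $H(n)<2^{-l}x$. If there is none, the displayed event is impossible. Otherwise it implies $n_x\ge n$, and hence $\Lambda(n)\ge x$ by (11).

Chernoff's bound states that a sum of independent $[0,1]$ variables with mean $\mu\le x$ is at least $x$ with probability at most $(e\mu/x)^x$. Here $\mu\le4\cdot2^{-l}x$, so the probability is at most $(4e2^{-l})^x\le2^{-lx/2}$. Therefore
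$$E\Sigma_2\le U\sum_{x>256}\ \sum_{l\ge8}4^{l+1}2^{-lx/2}\le CU.$$

**Step 6: The main term.** Put $\psi(0)=0$, and for $1\le n\le N$ put
$$\psi(n)=\min_{1\le d\le N}\varphi(d)(1+n/d).$$
The monotonicity properties of $\varphi$ give $\varphi(n)\le\psi(n)\le2\varphi(n)$. The function $\psi$ is a minimum of increasing affine functions whose value at $0$ has been lowered. Its increments $\delta_n=\psi(n)-\psi(n-1)$ are therefore nonnegative and nonincreasing.

Rank the suppliers by decreasing $s_j^R$, and let $r(j)$ be the rank of $j$. Each $S_x$ consists of the first $n_x$ suppliers. Hence, on every path,
$$\Sigma_3\le\sum_xx\sum_{j\in S_x}\delta_{r(j)}\le2\sum_{j\in S}\delta_{r(j)}s_j^R=2\sum_{i\in R}\int_0^1\sum_{j\in S}g_{ij}^t\,\delta_{r(j)}\,dt.$$
The innermost sum contains at most $k_i^t$ increments, with distinct indices. It vanishes if $k_i^t=0$. Otherwise it is at most $\psi(k_i^t)\le2U_i/f_i(k_i^t)$. Taking expectations,
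$$E\Sigma_3\le4\sum_{i\in R}U_i\Gamma_i\le4U\max_i\Gamma_i.$$
Substituting the bounds from Steps 4–6 into (15) completes the proof. ∎
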